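# A Critical Dwell Time for Output-Feedback MPC under Unannounced Disturbance Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offset-free model predictive control (MPC) relies on a signal generator that models disturbances and references. Every setpoint or load change violates this model and can corrupt the state estimate on which constraint satisfaction rests. We study linear discrete-time plants whose generator state jumps at unknown times and by arbitrary amounts, and ask when the state can be estimated with an error bound independent of the jumps. Suppose that the disturbance channel is left invertible and that no quotient of two distinct unstable zeros is a root of unity. Then such an estimate exists if and only if the dwell time exceeds twice the number of steps for which the generator can sustain an unstable zero. For generic plants with $p$ outputs, $q>p$ generator states and at least $q$ plant states, the threshold is $2q/p$, provided that each generator eigenvalue has geometric multiplicity at most $p$. The case of equality is left open there. For controllable plants and constant or sinusoidal signals, we derive an output-feedback MPC that keeps its constraints through all jumps, if it is initially feasible and the disturbance entering the dynamics is bounded. For pure references, no controller can do so at or below the first threshold.

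*Keywords:* Model predictive control, output regulation, unknown-input observers

## 1. Introduction

MPC can enforce state and input constraints, provided that it knows the state and can predict it. Persistent disturbances and references are usually handled with the internal model principle (Francis and Wonham, 1976), through either a disturbance observer (Morari and Maeder, 2012) or a velocity form (Pannocchia et al., 2015). The Internal Model MPC (IMMPC) of Brändle and Allgöwer (2025) extends the velocity form to general linear signal generators. It measures the full state, and its guarantees are interrupted whenever the signal departs from the generator, for example at a setpoint change. Its robust version (Brändle and Allgöwer, 2026) also measures the state and admits sufficiently small changes. If only the output error is measured, a further difficulty appears: a change of the reference can be mistaken for a motion of the plant.

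Two established approaches address this difficulty. Unknown-input observers discard the generator altogether. They require the disturbance channel to have no unstable zeros (Hautus, 1983; Sundaram and Hadjicostis, 2007). This excludes unstable plants with an unknown reference on every output, and square non-minimum phase plants with input disturbances. Results for jump linear systems instead identify the whole state between two switches (Vidal et al., 2002), so the dwell time they require grows with the plant order.

In this work, we determine how much dwell time is really needed.

- For left-invertible disturbance channels whose unstable zeros satisfy a non-pathological sampling condition, we find the exact threshold (Theorem 3). Consider the disturbance class of the IMMPC and a detectable plant of this kind that has unstable zeros, none of them a mode of the generator. Then the threshold is twice the degree of the internal model, whatever the order of the plant.
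- For generic plants with $p$ outputs, $q>p$ generator states and at least $q$ plant states, the threshold is $2q/p$ (Theorem 4). This holds under a multiplicity condition on the generator and leaves the case of equality open.
- If an unstable zero is present, no linear observer is insensitive to the jumps, however rare they are (Theorem 2).

We then combine the observer with a tube-based MPC for controllable plants and constant or sinusoidal signals (Theorem 5). For references, the first threshold decides whether any controller can guarantee the constraints (Corollary 6).

*Notation.* Intervals $[a,b]$ consist of integers, and $\mathbb N$ contains $0$. A set of integers is *$D$-separated* if distinct elements differ by at least $D$. We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for its closed unit ball. The Minkowski sum and the Pontryagin difference are $\oplus$ and $\ominus$.

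## 2. Setup

We consider the plant

$$
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t)+Ew(t)+v_x(t),\\
y(t)&=Cx(t)+Fw(t)+v_y(t),
\end{aligned}\tag{1}
$$

with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^p$, $w(t)\in\mathbb R^q$ and noise $v=(v_x,v_y)$. Only $y$ is measured. The signal $w$ collects disturbances and references and obeys

$$
w(t)=Sw(t-1)\qquad\text{for all } t\notin J. \tag{2}
$$

We call $w$ *admissible* if (2) holds for some $D$-separated set $J\subset\mathbb N$ containing $0$. The matrices and the integer dwell time $D\ge1$ are known. The set $J$ is unknown, and the *jumps* $w(t)-Sw(t-1)$, $t\in J$, are arbitrary vectors.

All signals are set to zero for $t<0$, except that $v_x(-1):=x(0)$. Then (1) and (2) hold on $\mathbb Z$, and the initial state is part of the noise.

An *observer with delay $d\ge0$* is any rule that computes $\hat x(t)$ from the outputs up to time $t+d$ and the inputs up to time $t+d-1$. It is *jump-insensitive* if there are $c>0$ and $\rho\in(0,1)$ such that

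$$
\|\hat x(t)-x(t)\|\le c\max_{\tau\le t+d}\rho^{\,t-\tau}\|v(\tau)\| \tag{3}
$$

for all $t$, $u$, $v$ and all admissible $w$. The bound does not involve $w$.

The obstruction to (3) is a motion $x(t)=\lambda^t\xi$ that the disturbance conceals from the output. Without a jump, the generator can sustain this motion for $k$ steps if some $g\in\mathbb C^q$ satisfies

$$
ES^jg=\lambda^j(\lambda I-A)\xi,\qquad FS^jg=-\lambda^jC\xi,\qquad j\in[0,k-1]. \tag{4}
$$

We define

$$
\kappa:=\sup\{k\ge0:\ \text{(4) has a complex solution with } |\lambda|\ge1,\ \xi\ne0\}.
$$

The numbers $\lambda$ that occur for $k=1$ are the *unstable zeros*. Thus $\kappa=0$ means that there are none.

As an important case, take the disturbance class of the IMMPC. Here $(Ew,Fw)=(E_0s,F_0s)$, the matrix $[E_0^\top\ F_0^\top]^\top$ has full column rank, and the generator produces exactly the vector signals $s$ annihilated by a scalar polynomial $\pi$. Suppose that $(A,C)$ is detectable, that there is an unstable zero, and that no unstable zero is a root of $\pi$. Then

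$$
\kappa=\deg\pi. \tag{5}
$$

Indeed, (4) requires $s(j)=\lambda^js(0)$ for $j<k$, and $s(0)\neq0$ by detectability. The first $\deg\pi$ samples of $s$ are free, while one more sample would force $\pi(\lambda)=0$.

The exact threshold uses two assumptions.

**Assumption 1** (left invertibility). There is $d\ge0$ such that, for $u=0$, $v=0$, $x(0)=0$ and an arbitrary sequence $w$, the equalities $y(0)=\dots=y(d+1)=0$ imply $Ew(0)=0$.

**Assumption 2.** No quotient of two distinct unstable zeros is a root of unity.

Assumption 1 holds with $d=0$ if $E=0$, or if $F=0$ and $\operatorname{rank}CE=\operatorname{rank}E$. Assumption 2 says that subsampling never merges two unstable zeros.

## 3. Observer Formulation

In this section, we reduce the observer design to a noise-free question on a finite window. For given $L$ and $d$, consider the moving horizon estimator

$$
\begin{aligned}
\min_{\check x,\check w,\check v,\check J}\ &\sum_{\tau=t-L}^{t+d}\|\check v(\tau)\|^2\\
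\text{s.t. }\ &\text{(1) and (2) hold on } [t-L,t+d] \text{ with the recorded } u,y,\\
&\check J \text{ is } D\text{-separated}.
\end{aligned}\tag{6}
$$

The initial values of $\check x$ and $\check w$ are free. A minimizer exists, since (6) is a finite family of least-squares problems.

Two explanations of the same data may place their jumps differently. We therefore call a solution of (1) and (2) on an interval *hidden* if $u$, $v$ and $y$ vanish and its jump times lie in a union of two $D$-separated sets.

**Lemma 1.** *Let $P$ be a matrix such that every hidden solution on $[-L,d]$ satisfies $Px(0)=0$. Then there is $c>0$ such that every minimizer of (6) satisfies*

$$
\|P\check x(t)-Px(t)\|\le c\max_{\tau\in[t-L,t+d]}\|v(\tau)\|
$$

*for all $t$, $u$, $v$ and all admissible $w$.*

**Proof.** The true trajectory is feasible in (6). Its difference from a minimizer has zero input, zero output and jump times in $J\cup\check J$. On the window, the noise $\Delta v$ of this difference has at most twice the Euclidean norm of $v$.

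For a fixed set of jump times, the solutions with zero input and output form a finite-dimensional vector space. On this space, $P\Delta x(t)$ vanishes whenever $\Delta v$ does, so it is a linear function of $\Delta v$. Up to a shift there are finitely many sets of jump times, which gives a common constant. $\blacksquare$

## 4. Theoretical Guarantees

We begin with two obstructions that hold for every plant.

**Theorem 2.**

*(i) Let $D\le2\kappa$ and $\varepsilon>0$. There are admissible signals $w'$, $w''$ and a noise with $\|v(t)\|\le\varepsilon$ that have the following property. For every common input and initial state, the runs driven by $(w',v)$ and $(w'',0)$ have the same output, and the difference of their states is unbounded. In particular, no observer is jump-insensitive.*

*(ii) If $\kappa\ge1$, then no linear observer, even a time-varying one, is jump-insensitive for any $D$.*

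**Proof.** *Part (i):* Let $k=\lceil D/2\rceil\le\kappa$ and take a solution $(\lambda,\xi,g)$ of (4) with $|\lambda|\ge1$ and $\xi\neq0$. Set $a(t)=0$ for $t<2k$. For $t\ge2k$, set $a(t)=\alpha$ if $|\lambda|>1$, and $a(t)=\alpha(\lfloor t/k\rfloor-1)$ if $|\lambda|=1$. For $t=ik+j$ with $j\in[0,k-1]$, define

$$
x(t)=a(t)\lambda^t\xi,\qquad w(t)=a(t)\lambda^{ik}S^jg,\qquad v_x(t)=\big(a(t+1)-a(t)\big)\lambda^{t+1}\xi .
$$

By (4), this solves (1) with $u=0$, $v_y=0$ and $y=0$. The state is unbounded, and $\|v(t)\|\le\varepsilon$ for small $\alpha>0$. Either the real or the imaginary part has the same properties, and we keep that part.

The signal $w$ jumps only at $2k,3k,4k,\dots$ Let $w'$ be generated by its jumps at even multiples of $k$, and $-w''$ by those at odd multiples. Since $2k\ge D$, both signals are admissible. As $w=w'-w''$, the claim follows by linearity.

*Part (ii):* Take $u=0$. The error of a linear observer is linear in $(w,v)$. By (3), it vanishes for $v=0$ and admissible $w$. On each finite interval, any sequence that vanishes before time $D$ is a sum of admissible signals with one nonzero jump each. Hence adding such a sequence to $w$ does not change the error.

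Now use the solution from part (i) with $k=1$, delayed by $D$ steps. Its output is zero, so $\hat x=0$ and the error is unbounded. But this error equals the one for $(0,v)$, which is bounded by (3). $\blacksquare$

If $D$ is only slightly larger than $2\kappa$, an interval between jumps can be far too short to identify the state. The next theorem shows that the information from many such intervals always suffices. The use of arithmetic progressions to establish observability is due to Babaali and Egerstedt (2005), and the linear part of the observer follows Sundaram and Hadjicostis (2007).

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. A jump-insensitive observer exists if and only if*

$$
D>2\kappa .
$$

*It can be chosen with the delay $d$ of Assumption 1. It consists of a stable linear filter and the estimator (6), with $L$ depending only on $n$ and $D$.*

**Proof.** Necessity is Theorem 2(i). Let $D>2\kappa$ and $k=\lceil D/2\rceil$, so that $k>\kappa$ and $2(k-1)<D$.

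*Eliminating the disturbance:* Stack $y(t),\dots,y(t+d+1)$ and subtract the contribution of the inputs from time $t$ on. This gives a known vector

$$
Y(t)=Ox(t)+TW(t)+T_vV(t),
$$

where $W(t)$ and $V(t)$ stack $w$ and $v$ over the same times. By Assumption 1, some matrix $M_0$ satisfies $M_0T=[E\ 0\ \cdots\ 0]$. Choose $R$ with $\ker R=\operatorname{im}T$. Choose an output injection $G$ that stabilizes the observable part of the pair $(A-M_0O,\,RO)$. With $M=M_0+GR$ and $\bar A=A-MO$, we obtain

$$
x(t+1)=\bar Ax(t)+Bu(t)+MY(t)+v_x(t)-MT_vV(t). \tag{7}
$$

Let $\bar A\xi=\lambda\xi$ with $\xi\neq0$ and $|\lambda|\ge1$. By the choice of $G$, we have $RO\xi=0$, so $O\xi+TW=0$ for some $W$. The first block $g$ of $W$ satisfies $Fg=-C\xi$ and $Eg=MTW=(\lambda I-A)\xi$. Hence every such $\lambda$ is an unstable zero.

*The stable part:* Let $P$ be the spectral projector of $\bar A$ for the eigenvalues with $|\lambda|\ge1$. By (7), the filter

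$$
\hat x_s(t+1)=(I-P)\big(\bar A\hat x_s(t)+Bu(t)+MY(t)\big),\qquad \hat x_s(0)=0,
$$

estimates $(I-P)x(t)$ with delay $d$ and an error bound of the form (3). We set $\hat x(t)=\hat x_s(t)+P\check x(t)$. By Lemma 1, it remains to show that every hidden solution on $[0,L+d]$ has $Px(L)=0$.

*Intervals without jumps:* By (7), a hidden solution satisfies $x(t+1)=\bar Ax(t)$ for $t<L$. Let $\mathcal K\subset\mathbb C^n$ be the subspace of all $\xi$ for which some $g$ satisfies

$$
ES^jg=(\bar A-A)\bar A^j\xi,\qquad FS^jg=-C\bar A^j\xi,\qquad j\in[0,k-1]. \tag{8}
$$

Call $t\in[0,L-k]$ *clean* if there is no jump in $[t+1,t+k-1]$. At a clean time, $x(t)\in\mathcal K$, with $g=w(t)$.

Among $D$ consecutive times $t$, at most one has $t+j$ in a given $D$-separated set, for each fixed $j$. So at most $2(k-1)<D$ of them fail to be clean.

*An arithmetic progression:* Color each block $[iD,iD+D-1]\subset[0,L-k]$ by the position of its first clean time. Van der Waerden's theorem (1927) states that every $D$-coloring of a sufficiently long interval contains a monochromatic arithmetic progression with $n$ terms. Hence, for $L$ large in terms of $n$ and $D$, there are clean times $t_0,t_0+b,\dots,t_0+(n-1)b$ with $b\ge1$. The Cayley–Hamilton theorem gives

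$$
\varphi(\bar A^b)\,x(t_0)\in\mathcal K\qquad\text{for every polynomial }\varphi. \tag{9}
$$

*Undoing the subsampling:* By Assumption 2, the map $z\mapsto z^b$ is injective on the unstable eigenvalues of $\bar A$. Its derivative is nonzero there, and it keeps them apart from the stable eigenvalues.

Fix $j\ge0$. Near $\lambda^b$, for each unstable eigenvalue $\lambda$, let $\psi$ be the $j$-th power of the local inverse of $z^b$ through $\lambda$. Near the other eigenvalues of $\bar A^b$, let $\psi=0$. Then $\psi(\bar A^b)=\bar A^jP$, and by Hermite interpolation this matrix is a polynomial in $\bar A^b$.

By (9), $\mathcal K$ therefore contains the $\bar A$-invariant subspace generated by $Px(t_0)$. If this subspace were nonzero, it would contain an eigenvector $\xi$ whose eigenvalue satisfies $|\lambda|\ge1$. For this vector, (8) becomes (4), contradicting $k>\kappa$. Thus $Px(t_0)=0$, and $Px(L)=\bar A^{L-t_0}Px(t_0)=0$. $\blacksquare$

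Under the conditions of (5), Theorem 3 gives the threshold $D>2\deg\pi$. Piecewise constant signals then need three samples between changes, regardless of the order or the degree of instability of the plant.

Assumption 1 fails if more independent disturbances act on the plant than there are outputs. Then even exact knowledge of the initial state does not allow one to invert the plant. A threshold independent of the plant order nevertheless persists for almost all plants.

**Theorem 4.** *Let $q>p$.*

*(i) If $pD<2q$ and $[E^\top\ F^\top]^\top$ has full column rank, no observer is jump-insensitive.*

*(ii) Let $pD>2q$ and $n\ge q$, and let each eigenvalue of $S$ have geometric multiplicity at most $p$. Then, for all $(A,E,C,F)$ outside a proper algebraic set, the estimate $\hat x(t)=\check x(t)$ from (6) is jump-insensitive with*

$$
L=d=h:=\left\lceil\frac{n+3q}{p-2q/D}\right\rceil .
$$

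**Proof.** *Part (i):* Start from rest with $u=0$ and $v=0$. Allow jumps in $\{D,2D,\dots\}\cup\{D+1,2D+1,\dots\}$. This set has density $\min(1,2/D)>p/q$. For large $t_*$, the jumps up to time $t_*$ therefore contain more than $pt_*+n+q$ free parameters. Some nonzero choice gives $y=0$ on $[0,t_*-1]$, $x(t_*)=0$ and $w(t_*)=0$. Without further jumps, the output stays zero.

The state is not identically zero, since otherwise $Ew=0$ and $Fw=0$ would force $w=0$. Splitting the jumps between the two sets gives two admissible noise-free runs with equal outputs and different states. This contradicts (3).

*Part (ii), choice of a subwindow:* Let $\nu=n+q$. Fix a union $\bar J$ of two $D$-separated subsets of $[-h,h]$. Define $f$ on $[-h,h]$, up to a constant, by

$$
f(t)-f(t-1)=p-q\,\mathbf 1_{\bar J}(t).
$$

It counts measurements minus new unknowns. An interval $[t,t']$ contains at most $2+2(t'-t)/D$ points of $\bar J$. Hence $f(t')-f(t)\ge\nu$ whenever $t'-t\ge h$.

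Let $t_0$ minimize and $t_1$ maximize $f$. Then $t_0<0<t_1$ and $f(t_1)-f(t_0)\ge\nu$. For $u=0$ and $v=0$, consider the linear map

$$
\big(x(t_0),\,w(t_0),\ \text{jumps in }\bar J\cap[t_0+1,t_1]\big)\ \longmapsto\ \big(y(t_0),\dots,y(t_1)\big). \tag{10}
$$

Its entries are polynomials in $(A,E,C,F)$. It suffices to find one plant for which (10) is injective. Injectivity then holds outside a proper algebraic set, there are only finitely many sets $\bar J$, and Lemma 1 applies with $P=I$.

*A shift register:* First consider the state $\zeta=(\zeta_0,\dots,\zeta_{\nu-1})$ with output $C_0\zeta=(\zeta_0,\dots,\zeta_{p-1})$ and dynamics $(A_0\zeta)_l=\zeta_{l+p}$, where missing entries are zero. Let the jumps enter through a matrix $B_0\in\mathbb R^{\nu\times q}$.

In the analogue of (10), give the $i$-th output at time $t$ the row index $pt+i$, for $i\in[0,p-1]$. The initial state contributes an identity matrix in the first $\nu$ rows and zeros below. We delete these rows and columns. A jump at time $t$ then contributes the $q$ columns of $B_0$, shifted by $pt$ and restricted to the rows

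$$
\max(pt,\ pt_0+\nu)\le l<\min(pt+\nu,\ pt_1+p). \tag{11}
$$

Let $t\le t'$ be jump times in $[t_0+1,t_1]$, and let $\mu$ be the number of jump times in $[t,t']$. Then

$$
\begin{aligned}
q\mu&\le p(t'-t)+\nu &&\text{since } \nu\ge2q \text{ and } pD>2q,\\
q\mu&\le p(t'-t_0) &&\text{since } f(t')\ge f(t_0),\\
q\mu&\le p(t_1+1-t) &&\text{since } f(t_1)\ge f(t-1),\\
q\mu&\le p(t_1+1-t_0)-\nu &&\text{since } f(t_1)-f(t_0)\ge\nu .
\end{aligned}
$$

Together, these give

$$
q\mu\le\min(pt'+\nu,\ pt_1+p)-\max(pt,\ pt_0+\nu).
$$

The ranges (11) are intervals with nondecreasing endpoints. Applying the last inequality to each connected component of a union of such ranges verifies Hall's marriage condition. So the columns can be matched to distinct rows in their ranges. We keep the resulting square submatrix.

*No cancellation:* Choose $(B_0)_{l,i}=\gamma^{(l-i/q)^2}$ for $l\in[0,\nu-1]$ and $i\in[0,q-1]$, with $\gamma>0$. Within its range, column $(t,i)$ has entries $\gamma^{(l-\theta)^2}$, where the numbers $\theta=pt+i/q$ are distinct.

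Suppose that columns $\theta<\theta'$ are matched to rows $l>l'$. Exchanging the rows respects (11) and lowers the total exponent by $2(l-l')(\theta'-\theta)>0$. Hence the order-preserving matching gives the unique term of lowest exponent in the determinant. The determinant is therefore nonzero for small $\gamma$, and consequently for generic $B_0$.

*Realization as a plant:* We use the structure theorem of Rosenbrock (1970). Let an observable pair of order $\nu$ have observability indices $k_1\ge\dots\ge k_p$. Let $\psi_1,\dots,\psi_p$ be real monic polynomials of total degree $\nu$ with $\psi_{i+1}\mid\psi_i$. Then output injection can assign these invariant polynomials if and only if $\sum_{i\le j}\deg\psi_i\ge\sum_{i\le j}k_i$ for all $j$.

The indices of $(A_0,C_0)$ differ by at most one, so these inequalities always hold. Choose $A_1\in\mathbb R^{n\times n}$ with distinct eigenvalues outside the spectrum of $S$. Then $\operatorname{diag}(A_1,S)$ has at most $p$ nonconstant invariant polynomials, so it is similar to $A_0+G_0C_0$ for some $G_0$.

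Thus $A_0+G_0C_0$ has an $n$-dimensional invariant subspace $\mathcal X$ whose quotient map is similar to $S$. For generic $B_0$, the space $\operatorname{im}B_0$ is a complement of $\mathcal X$. In a suitable basis adapted to this splitting,

$$
A_0+G_0C_0=\begin{bmatrix}A&E\\0&S\end{bmatrix},\qquad C_0=\begin{bmatrix}C&F\end{bmatrix},
$$

and the jumps act exactly on the last $q$ coordinates. Output injection does not change solutions with zero output. Hence (10) is injective for this plant. $\blacksquare$

Excluding cancellation by rapidly varying exponents is a device borrowed from the construction of superregular matrices in coding theory (Almeida et al., 2016).

## 5. MPC Formulation

We now turn a jump-insensitive observer into a constrained regulator. The construction combines output-feedback tubes (Mayne et al., 2006) with artificial references (Limon et al., 2008; Krupa et al., 2022). Throughout this section we assume the following.

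- The pair $(A,B)$ is controllable, and $S$ is diagonalizable over $\mathbb C$ with eigenvalues on the unit circle.
- The constraint is $(x(t),u(t))\in\mathcal Z$, with $\mathcal Z$ compact and convex.
- We have $Ew(t)\in\mathcal W$ for a known compact set $\mathcal W$ containing $0$. No bound is placed on $Fw(t)$.
- We have $\|v(t)\|\le\varepsilon$ for $t\ge0$, and $\|x(0)-\bar x(0)\|\le\varepsilon$ for a known $\bar x(0)$.

The nominal state follows $\bar x(t+1)=A\bar x(t)+B\bar u(t)$. The error $e=x-\bar x$ satisfies (1) with input $u-\bar u$ and output $y-C\bar x$. We apply the observer to this error system and obtain $\hat e(t-d)$ at time $t$. With $A+BK$ Schur stable, the input is

$$
u(t)=\bar u(t)+K\tilde e(t),\qquad
\tilde e(t)=A^d\hat e(t-d)+\sum_{k=1}^dA^{k-1}B\,(u-\bar u)(t-k). \tag{12}
$$

It follows that

$$
\tilde e(t)=e(t)-\sum_{k=1}^dA^{k-1}Ew(t-k)+\eta(t),
$$

where $\eta$ obeys a bound of the form (3), now with $v_x(-1)=e(0)$. Thus $(e,u-\bar u)$ is the output of an exponentially stable linear system driven by $Ew$, $v_x$ and $\eta$.

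Let $\mathcal T$ be the closure of the set of its values for $v=0$, $\eta=0$ and arbitrary disturbance sequences in $\mathcal W$. Then

$$
(e,u-\bar u)(t)\in\mathcal T\oplus c_1\varepsilon\mathbb B, \tag{13}
$$

with $c_1$ independent of $w$ and $\varepsilon$. For $d=0$, the set $\mathcal T$ is the tube of exact state feedback. For $E=0$, we take $\mathcal W=\{0\}$ and obtain $\mathcal T=\{0\}$. We set $\bar{\mathcal Z}=\mathcal Z\ominus(\mathcal T\oplus c_1\varepsilon\mathbb B)$.

Let $\pi$ be the minimal polynomial of $S$. Let $\mathcal S$ denote the signals of the appropriate dimension annihilated by $\pi$, with the root-mean-square norm $\|\cdot\|_{\mathcal S}$. For $\sigma>0$, the artificial references form the compact convex set

$$
\mathcal A=\big\{a=(x_a,u_a)\in\mathcal S:\ x_a(t+1)=Ax_a(t)+Bu_a(t),\ \ a(t)+\sigma\mathbb B\subset\bar{\mathcal Z}\ \ \forall t\big\}.
$$

Let $r_t\in\mathcal S$ interpolate the last $\deg\pi$ values of $y-C\bar x$. The MPC solves

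$$
\begin{aligned}
V^*(t)=\min_{\mathbf x,\mathbf u,\ a\in\mathcal A}\ &\sum_{k=0}^{N-1}\|(x_k,u_k)-a(t+k)\|^2+\|Cx_a+r_t\|_{\mathcal S}^2\\
\text{s.t. }\ &x_0=\bar x(t),\quad x_N=x_a(t+N),\\
&x_{k+1}=Ax_k+Bu_k,\quad (x_k,u_k)\in\bar{\mathcal Z},\quad k\in[0,N-1],
\end{aligned}\tag{14}
$$

and applies (12) with $\bar u(t)=u_0^*$.

**Theorem 5.** *Suppose that the observer is jump-insensitive, that $N\ge n$, and that (14) is feasible at $t=0$. Then, for every admissible $w$ with $Ew(t)\in\mathcal W$, problem (14) remains feasible and $(x(t),u(t))\in\mathcal Z$ for all $t\ge0$.*

*If, in addition, there are finitely many jumps and $v$ is eventually zero, then $r_t$ converges to some $r\in\mathcal S$ and $y(t)-y^\circ(t)\to0$. Here $y^\circ$ is the element of least norm in $\{Cx_a+r:a\in\mathcal A\}$.*

**Proof.** *Recursive feasibility:* The constraints of (14) do not involve $r_t$. Keeping $a$, shifting the solution and appending $u_a(t+N)$ gives a feasible candidate. Constraint satisfaction follows from (13).

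*Convergence to the artificial reference:* After the last jump, $Ew$ coincides with an element of $\mathcal S$, and $\eta$ decays exponentially once the noise has stopped. Hence $y-C\bar x$ approaches some $r\in\mathcal S$ exponentially, and so does $r_t$.

Let $a_t$ be the optimal reference at time $t$, and let $\ell(t)=\|(\bar x(t),\bar u(t))-a_t(t)\|^2$. The shifted candidate yields

$$
V^*(t+1)\le V^*(t)-\ell(t)+c_2\|r_{t+1}-r_t\|_{\mathcal S}
$$

for some $c_2$, because $\mathcal A$ and the sequence $r_t$ are bounded. The last term is summable, so $\ell(t)\to0$.

*Convergence of the artificial reference:* Let $a^\circ$ minimize $\Phi(a)=\|Cx_a+r\|^2_{\mathcal S}$ on $\mathcal A$. For fixed $\theta\in(0,1)$, put $a=(1-\theta)a_t+\theta a^\circ$. By controllability, $\bar x(t)$ can be steered onto $x_a$ in $N$ steps at a tracking cost of at most $\beta(\ell(t)+\theta^2)$, with $\beta$ independent of $t$ and $\theta$. Because of the margin $\sigma$, this candidate is feasible for small $\theta$ and large $t$. Optimality and convexity give

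$$
\Phi(a_t)\le\beta\theta^2+(1-\theta)\Phi(a_t)+\theta\Phi(a^\circ)+o(1).
$$

Hence $\limsup_t\Phi(a_t)\le\Phi(a^\circ)+\beta\theta$, and letting $\theta\to0$ shows $\Phi(a_t)\to\Phi(a^\circ)$. The projection inequality

$$
\|Cx_{a_t}-Cx_{a^\circ}\|^2_{\mathcal S}\le\Phi(a_t)-\Phi(a^\circ),
$$

the equivalence of norms on $\mathcal S$, and $\ell(t)\to0$ now give $y(t)-y^\circ(t)\to0$. $\blacksquare$

For $E=0$, the limit $r$ is the continuation of $Fw$ after the last jump. Then $y^\circ$ is the best output among all trajectories in $\mathcal S$ that keep the margin $\sigma+c_1\varepsilon$ in $\mathcal Z$. In particular, it is zero whenever such a trajectory tracks the reference. In this case, the dwell time requirement cannot be improved by any other controller.

**Corollary 6.** *In the setting of this section, let $E=0$ and let Assumption 2 hold. Suppose that $0\in\operatorname{int}\mathcal Z$ and that $\bar x(0)$ can be steered to the origin in finite time within $\operatorname{int}\mathcal Z$. Then the following are equivalent.*

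*(a) For some $\varepsilon>0$, some output-feedback controller keeps $(x,u)\in\mathcal Z$ for all admissible $w$ and all noises and initial errors bounded by $\varepsilon$.*

*(b) $D>2\kappa$.*

*If (b) holds, the MPC (12), (14) is such a controller for suitable $N$ and $\sigma$. If $\kappa\ge1$, no affine controller satisfies (a), for any $D$.*

**Proof.** Assumption 1 holds with $d=0$. Under (b), Theorem 3 provides the observer. For large $N$ and small $\sigma$ and $\varepsilon$, problem (14) is initially feasible with $a=0$, so Theorem 5 applies.

If (b) fails, any controller applies the same inputs in the two runs of Theorem 2(i). One of them must leave the compact set $\mathcal Z$.

Under an affine controller, the state is affine in $(w,v)$. Scaling $w$ shows that (a) forces the state to be independent of admissible $w$. By superposition, it is then independent of every $w$ that vanishes before time $D$. The pair $(w,v)$ from the proof of Theorem 2(ii) leaves $y$ and $u$ unchanged and makes the state unbounded. So the pair $(0,v)$ also makes the state unbounded, contradicting (a). $\blacksquare$

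## 6. Comparison

First, we compare with the IMMPC. Theorem 5 needs no state measurement, and it makes no feasibility assumption during a reinitialization phase. The interpolated signal $r_t$ can still be very inaccurate just after a jump, but it enters only the cost. On the other hand, we need $E$, $F$ and an initial state estimate, whereas the IMMPC needs neither $E$ nor $F$. We also tighten the constraints for the whole range $\mathcal W$ of the disturbance in the dynamics.

Next, we consider disturbance observers. Luenberger observers, Kalman filters and the estimator implicit in a velocity form are all linear. Theorem 2(ii) shows that, for insensitivity to jumps, they face the zero condition of Hautus (1983) and gain nothing from a dwell time. Theorems 3 and 4 show how much a nonlinear observer gains.

The factor two has the same origin as in error correction and secure estimation (Fawzi et al., 2014): two candidate explanations must be compared. Lemma 1 is a test of this familiar type. Related criteria exist for inputs that are sparse across channels (Poe et al., 2024) and for known patterns of lost measurements (Jungers et al., 2018). The contribution here is to resolve the test into explicit thresholds for jumps of a signal generator.

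The results have several limits. The number of least-squares problems in (6) can grow exponentially with the window length. The general window length in Theorem 3 is very large, although a shorter one can be certified for a given plant by checking Lemma 1. The noise gain $c$ depends on the plant, and the delay in Theorem 4 grows with $n$.

## 7. Example

### 7.1 An unstable plant with setpoint changes

Let $x(t+1)=2x(t)+u(t)+v_x(t)$ and $y=x+w+v_y$, with $S=1$. Then $\kappa=1$, so the condition is $D\ge3$. Let the noise and $|x(0)|$ be bounded by $\varepsilon$. Unless $t$ is a jump time,

$$
z(t):=2\big(y(t)-y(t-1)\big)-u(t-1)
$$

differs from $x(t)$ by at most $5\varepsilon$. This suggests the explicit observer

$$
\hat x(t)=\operatorname{median}\big\{z(t),\ \ 2z(t-1)+u(t-1),\ \ 4z(t-2)+2u(t-2)+u(t-1)\big\}.
$$

Without jumps, the three entries have errors of at most $5\varepsilon$, $11\varepsilon$ and $23\varepsilon$. For $D\ge3$, at most one entry is affected by a jump. Hence $|\hat x(t)-x(t)|\le23\varepsilon$ at all times, for setpoint changes of any size. For $D=2$, no controller can guarantee a bounded state.

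Assumption 2 cannot be dropped. Take $A=\operatorname{diag}(2,-2)$, $C=[1\ \ 1]$, $E=0$ and $F=S=1$, so that again $\kappa=1$. The free motion from $(3,1)$ gives $Cx=4,4,16,16,64,64,\dots$ It can be concealed by jumps at every second step. The argument of Theorem 2(i) then excludes a jump-insensitive observer for $D=4$.

### 7.2 The four-tank system

Consider the linearized four-tank model of Brändle and Allgöwer (2025), with $a_1=0.0751$, $b_1=0.151$, $b_2=0.0693$ and a forward Euler step of $1\,$s. Suppose that only the two lower levels are measured and that unknown offsets act on both pumps. The matrix $CB$ is invertible, so Assumption 1 holds with $d=0$. The zeros are

$$
1-a_1\pm a_1b_1/b_2\approx1.089\ \text{ and }\ 0.761 .
$$

Exactly one is unstable, so Assumption 2 holds and no linear observer is jump-insensitive. By (5) and Theorem 3, the upper levels can be estimated without delay and with an error bound independent of the offsets if and only if:

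- $D\ge3$, for piecewise constant offsets;
- $D\ge7$, for offsets consisting of a constant and a sinusoid with period $10\,$s.

### 7.3 A plant of high order

Take a generic single-output plant with $100$ states. Let a generator for a constant and one sinusoid, with $q=3$, act on all states and on the output. Identifying the combined state between two jumps takes $103$ samples. By Theorem 4, a dwell time of $7$ suffices, while a dwell time of $5$ does not.

## 8. Summary

We determined how often a signal generator may jump unannounced while the plant state remains observable with an error bound independent of the jumps. Under left invertibility and a non-pathological sampling condition, the exact condition is $D>2\kappa$. For the generic plants of Theorem 4, the threshold is $2q/p$. Under the assumptions of Section 5, the resulting observers give an output-feedback MPC whose constraints hold through every jump. For references, the condition $D>2\kappa$ is also necessary for constraint satisfaction. The boundary case $pD=2q$, efficient implementations of (6), and nonlinear plants remain open.
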